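# Worst-Case Amplification of Undetected Data Injections in Data Center Dispatch: Exact for Lossless Storage, Unbounded with Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data center loads are verified only up to a numerical tolerance, small false data injections go undetected. This paper studies how far they can be amplified by the single-bus, $T$-period dispatch problem of Liu et al., which has ramp-limited generators, batteries, and limited grid exchange. With lossless batteries and feasible loads, the worst-case redispatch per unit of injection is exactly the largest product of positive integers with sum $T-1$, for $T\ge3$. This is $\Theta(3^{T/3})$, and it equals 4374 for 24 periods. With one generator, the worst case is $\Theta(4^{T/5})$. The optimal cost obeys the same laws up to a factor $T^2$. For every round-trip efficiency below one, there is a six-period system whose cost jumps under an arbitrarily small injection. If charging modes are fixed in advance, the worst case over systems with one battery and any number of generators is $e^{O(T)}$ if and only if the efficiency is an algebraic number. Unlimited export or unlimited import reduces the lossless amplification to at most $4T$.

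## Nomenclature

| Symbol | Meaning |
|---|---|
| $g,s,t$ | Index of generator/battery/period |
| $e_t$ | Unit vector of period $t$ in $\mathbb R^T$ |
| $D,\ \varrho$ | Total load/Injection |
| $\eta_s$ | Round-trip efficiency of battery $s$ |
| $p_{g,t},\ b_{s,t},\ P_t$ | Generation/Net discharge/Net import |
| $E_{s,t}$ | Stored energy after period $t$ |
| $\mathcal X(D),\ V(D)$ | Feasible dispatches/Optimal cost |
| $\kappa,\ \chi$ | Redispatch factor/Cost factor |
| $M(n)$ | Largest product of positive integers with sum at most $n$ |

## I. Introduction

Data centers are becoming major electrical loads, and their operators are reluctant to disclose their consumption. Liu et al. [1] therefore let each data center predict its own schedule and report it in masked form. The utility checks the aggregate by an encrypted computation and then dispatches generators, batteries, and imports. Because the encryption is approximate, the check has a tolerance $\psi$, which [1] lists as its key limitation. On their test system, undetected injections distort the cost by less than 0.01%, and they conclude that verification bounds the operational impact of an attack. We ask for the best bound that holds for every system in their model.

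Ramp limits are known to transmit disturbances between periods. Choi and Xie [2] used them to design data attacks on look-ahead dispatch. Recent studies examine their effect on market prices [3] and on systems with data center loads [4]. These works analyze mechanisms and test cases rather than the worst case over a horizon. In the other direction, sensitivity decays with temporal distance under uniform regularity assumptions [5], which a dispatch problem need not satisfy.

General optimization theory bounds the response by a Hoffman constant [6], a largest subdeterminant [7], or a circuit imbalance [8]. These constants still have to be evaluated. Hadamard's inequality gives $T^{T/2}$ for the matrices that arise here with lossless batteries. That order is essentially attained by the inverses of general 0/1 matrices [9], so any improvement must use the structure of dispatch. To our knowledge, the sharp constant has not been determined before. Table I summarizes the comparison.

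**Table I. Bounds on the impact of a load perturbation**

| Work | Setting | Result | Sharp for dispatch |
|---|---|---|---|
| [1] | One test system | Cost distortion below 0.01% | Not addressed |
| [5] | Uniformly regular programs | Decay with distance | Not addressed |
| [6]–[8] with Hadamard | Lossless storage | $T^{O(T)}$ | No |
| **This paper** | Lossless storage | $\kappa\le M(T-1)$ | Exactly |
| **This paper** | Lossless, one generator | $\kappa\le4^{(T+1)/5}$ | Within a factor 4 |
| **This paper** | One lossy battery, two generators | No finite bound | Already at $T=6$ |

The contributions are as follows:

- We determine the exact worst-case redispatch for lossless storage. Two generators and one battery attain it, and further devices cannot increase it. We also determine the order for one generator.
- We show that any conversion loss permits a cost jump, even at a load in the interior of the feasible region.
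- We show that fixing the charging modes restores an exponential bound exactly for algebraic efficiencies. For lossless storage, removing the exchange limit in one direction gives a linear bound.

Section II states the model, Section III gives the bounds and constructions, Section IV evaluates them, and Section V concludes. The Appendix contains two cited lemmas and the proof for fixed modes.

## II. Formulations of the Dispatch under Undetected Injections

### A. Dispatch Formulation

We use problem $\mathcal P_3$ of [1] with periods of unit length. Its binary variables only record the signs of $b_{s,t}$ and $P_t$. We measure stored energy above its minimum and multiply it by the discharging efficiency. With $x=(p,b,P)$, the problem becomes

$$V(D)=\min_x f(x)$$

subject to, for $t=1,\dots,T$,

$$P_g^{\min}\le p_{g,t}\le P_g^{\max},\qquad -R_g^{\rm down}\le p_{g,t}-p_{g,t-1}\le R_g^{\rm up},\tag{1a}$$

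$$-P_s^{\rm ch}\le b_{s,t}\le P_s^{\rm dch},\qquad 0\le E_{s,t}\le E_s^{\max},\tag{1b}$$

$$E_{s,t}=E_{s,t-1}-\max\{b_{s,t},\eta_sb_{s,t}\},\qquad E_{s,0}=0,\tag{1c}$$

$$-P_t^{\rm exp}\le P_t\le P_t^{\rm imp},\tag{1d}$$

$$(\Sigma x)_t:=\sum_gp_{g,t}+\sum_sb_{s,t}+P_t=D_t.\tag{1e}$$

The initial outputs $p_{g,0}$ are given, and $0<\eta_s\le1$. A battery is *lossless* if $\eta_s=1$. A load $D$ is *feasible* if the set $\mathcal X(D)$ defined by (1) is nonempty.

The cost $f$ consists of quadratic generation costs and piecewise linear battery and exchange costs. Let $L$ be the largest absolute marginal cost of any device, so that $|f(x)-f(x')|\le L\|x-x'\|_1$. Our upper bounds use only this property and do not need $f$ to be convex. Our constructions use linear costs, and their generator and battery limits are constant in time.

### B. Threat Model and Impact Measures

An adversary adds $\varrho_t$ to a masked report, so the utility dispatches for $D+\varrho$ instead of $D$. The verification residual of [1] moves by $\pi\varrho_t$, where $\pi$ is the utility's secret coefficient. Apart from encryption noise, the injection therefore passes whenever $|\varrho_t|<\psi/\pi$ for all $t$.

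The *redispatch factor* $\kappa$ and the *cost factor* $\chi$ of a system are the least numbers, possibly infinite, such that

$$\min_{x'\in\mathcal X(D')}\|x'-x\|_\infty\le\kappa\|D'-D\|_1,\qquad |V(D')-V(D)|\le\chi L\|D'-D\|_1$$

for all feasible $D,D'$ and all $x\in\mathcal X(D)$. Thus $\kappa$ measures the movement that an injection forces on some device, whichever dispatch rule responds to it.

Some constructed loads have negative entries. Adding a constant to the load and to the output limits and initial output of a cost-free generator makes them positive without changing either factor.

## III. Worst-Case Impact Analysis

### A. Upper Bounds for Lossless Storage

For $n\ge2$, the product $M(n)$ is attained with factors 2 and 3. For $j\ge1$,

$$M(3j-1)=2\cdot3^{j-1},\qquad M(3j)=3^j,\qquad M(3j+1)=4\cdot3^{j-1}.$$

We set $M(0)=1$.

**Proposition 1.** Every system with any number of generators and lossless batteries satisfies

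$$\kappa\le K,\qquad \chi\le T^2K,\qquad\text{where }K=M(T-1).$$

With at most one generator, the same bounds hold with $K=4^{(T+1)/5}$.

*Proof.* The first step is the standard proximity argument [7], [8]. The remaining steps evaluate its constant.

*1) Reduction to elementary changes.* For a change $\delta$ of the dispatch, let $Q\delta$ list the changes in all powers, ramps, and stored energies. The map $Q$ is linear because the batteries are lossless. Call $\delta$ *elementary* if $(Q\delta,\Sigma\delta)$ has minimal support among nonzero vectors of this form.

Let $x\in\mathcal X(D)$ and $x'\in\mathcal X(D')$. By Lemma 1, $x'-x$ is a sum of elementary changes that agree in sign with $(Q(x'-x),D'-D)$. Discard those with $\Sigma\delta=0$ and add the rest to $x$. Each constrained quantity then lies between its values at $x$ and $x'$, so the result belongs to $\mathcal X(D')$.

By sign agreement, the norms $\|\Sigma\delta\|_1$ add up to $\|D'-D\|_1$. It therefore suffices to prove

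$$\|\delta\|_\infty\le K\|\Sigma\delta\|_1,\qquad\|\delta\|_1\le T^2K\|\Sigma\delta\|_1\tag{2}$$

for every elementary $\delta$ with $\Sigma\delta\ne0$. The cost bound then follows by taking $x$ optimal and exchanging the roles of $D$ and $D'$.

*2) Representation by columns.* Associate columns in $\mathbb R^T$ with $\delta$ as follows.

- For each generator, take the indicator of each maximal interval on which its change is constant and nonzero. The coefficient is that change.
- For each battery, cut the horizon after every period in which its stored energy is unchanged. On a piece that ends at a cut, the power changes sum to zero. Choose a root $r$ among the periods with nonzero change, and take $e_t-e_r$ for each other such period. On a final piece without a cut, take $e_t$ for each period with nonzero change. The coefficients are $\delta b_{s,t}$.
- Take $e_t$ with coefficient $\delta P_t$ whenever this is nonzero.
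- Take a *load column* $e_t$ with coefficient $-(\Sigma\delta)_t$ whenever this is nonzero.

These columns $a_j$ and their nonzero coefficients $z_j$ satisfy $\sum_jz_ja_j=0$. Any other dependence among them gives a vector $(Q\delta',\Sigma\delta')$ supported within that of $\delta$. By minimality, the dependence is unique up to scale. In particular, there are at most $T+1$ columns, and every proper subset is independent.

Let $a_0=e_{t_0}$ be a load column and $a_1$ any other column. We show that $|z_1/z_0|\le K$. This gives the first part of (2), since each nonzero entry of $\delta$ is a coefficient for a suitable choice of roots. It gives the second part because at most $T$ columns belong to devices, and each has $\ell_1$ norm at most $T$.

*3) Contraction.* Regard the difference columns other than $a_1$ as edges of a graph on the periods. Sum the rows within each connected component and delete those columns. The remaining $q+1$ columns still have a unique dependence, with the same coefficients.

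Select $q$ independent rows to obtain a $q\times(q+1)$ integer matrix $N$. Let $\Delta_j$ be its maximal minor omitting column $j$. By Cramer's rule, $|z_j|$ is proportional to $|\Delta_j|$. Hence every $\Delta_j$ is a nonzero integer, and

$$|z_1/z_0|=|\Delta_1/\Delta_0|\le|\Delta_1|.$$

*4) Any number of generators.* Expand $\Delta_1$ along $a_0$, which removes the row of the component containing $t_0$. Every remaining column comes from an interval, possibly of length one. The row of a component $C$ is thus a sum of $|C|$ rows of an interval matrix.

By multilinearity, $\Delta_1$ is, up to sign, a sum of $\prod_C|C|$ determinants. Each is $0$ or $\pm1$ by Lemma 2. The components involved are disjoint and omit $t_0$, so $|\Delta_1|\le M(T-1)$.

*5) One generator.* Expand $\Delta_1$ along all its unit columns that come from a battery, the grid, or the load. This removes a set of rows that includes the row of $t_0$. For each remaining row $C$, let $r_C$ be the sum of the absolute values of its entries in $N$. The intervals of a single generator are disjoint. If $a_1$ is not one of them, it contributes at most 2. Hence

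$$\sum_Cr_C\le T+1.$$

Any $k\ge1$ rows of $N$ have nonzero entries in at least $k+1$ columns. Otherwise, omitting one of their columns would give a zero maximal minor. So every square submatrix on the remaining rows has a row $C$ with a nonzero entry outside the submatrix. Its absolute sum inside the submatrix is at most $r_C-1$. Expanding along that row and using induction gives

$$|\Delta_1|\le\prod_C(r_C-1).$$

This is a variant of the permanent bound of Donald et al. [10].

Finally, $r-1\le4^{r/5}$ for every positive integer $r$. This is checked directly for $r\le5$, and $r/(r-1)\le5/4<4^{1/5}$ for $r\ge5$. Therefore $|\Delta_1|\le4^{(T+1)/5}$. ∎

### B. Matching Constructions

The constructions use a price certificate. Let generators and batteries be cost-free. Allow exchange only in one period $t_1$, with $0\le P_{t_1}\le1$ and cost $P_{t_1}$, so that $L=1$.

Choose $\lambda\in\mathbb R^T$ with $\lambda_{t_1}=1$. Give each generator and battery a schedule that maximizes its *revenue*, the inner product of its power with $\lambda$, under its own constraints. Let $D$ be their total supply plus $\frac12e_{t_1}$. Multiplying (1e) by $\lambda$ shows that every dispatch for a load $D'$ satisfies

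$$P_{t_1}\ge\tfrac12+\langle\lambda,D'-D\rangle.\tag{3}$$

In particular, $V(D)=\frac12$. If $D+\varrho e_{t_0}$ is feasible for some scalar $\varrho$ with $\lambda_{t_0}\varrho>0$, then (3) gives

$$\kappa\ge|\lambda_{t_0}|,\qquad\chi\ge|\lambda_{t_0}|.\tag{4}$$

**Proposition 2.**

(a) For every $T\ge3$, there is a system with two generators and one lossless battery for which $\kappa=M(T-1)$ and $\chi\ge M(T-1)$.

(b) For every $T\ge5$, there is a system with one generator and one lossless battery for which $\kappa,\chi\ge4^{\lfloor T/5\rfloor}$.

*Proof of (a).* Choose $k_1,\dots,k_n\in\{2,3\}$ with sum $T-1$ and product $M(T-1)$. Split the horizon into consecutive blocks $C_0=\{1\},C_1,\dots,C_n$ with $|C_j|=k_j$. Let $\tau_j$ be the last period of $C_j$, and put $I_j=\{\tau_{j-1}\}\cup C_j$. Set $t_1=T$, and let $\lambda$ equal $\mu_j$ on $C_j$, where

$$\mu_n=1,\qquad\mu_{j-1}=-k_j\mu_j.$$

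Thus $|\lambda_1|=M(T-1)$.

*Battery.* Its capacity and power limits are 1. The coefficient of $E_{\tau_j}$ in its revenue is $\mu_{j+1}-\mu_j$, with $\mu_{n+1}=0$, and the other energy levels have coefficient zero. It is therefore optimal to end positive blocks empty and negative blocks full. Set all other levels to $\frac12$.

*Generators.* Both have range $[0,4]$. Their parameters $(R^{\rm down},R^{\rm up},p_0)$ are $(1,4,0)$ and $(4,1,4)$, respectively.

- If $\mu_j<0$, assign $I_j$ to generator 1, which produces $3.5,2.5,\dots$ there.
- If $\mu_j>0$, assign $I_j$ to generator 2, which produces $0.5,1.5,\dots$ there.
- Outside its own intervals, a generator produces 4 where $\lambda_t>0$ and 0 where $\lambda_t<0$.

Successive intervals of one generator are separated by at least one period. In these periods generator 1 produces 4 and generator 2 produces 0. Hence the schedules are feasible, and they remain so if each interval is shifted by any amount in $[-\frac12,\frac12]$.

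The revenue on $I_j$ is

$$\mu_j\sum_{t\in C_j}(p_t-p_{\tau_{j-1}}),\tag{5}$$

which the assigned generator maximizes by ramping at its limit. Outside its intervals, each term of its revenue is maximal. Both schedules are therefore optimal.

*Injection.* Put $z_1=\varrho$ and $z_{j+1}=-k_jz_j$, so that $z_{n+1}=\lambda_1\varrho$. Shift $I_j$ by $z_j$ and the import by $z_{n+1}$. Supply in period 1 changes by $\varrho$.

On $C_j$, supply changes by $z_j$ in every period and by a further $z_{j+1}$ in the last. These changes sum to zero, so the battery can cancel them without changing its levels at the block ends. Its other levels move by at most $|z_{j+1}|$. All constraints hold when $|\lambda_1\varrho|\le\frac12$, and in that range (3) yields

$$V(D+\varrho e_1)=\tfrac12+\lambda_1\varrho.\tag{6}$$

Now apply (4) and Proposition 1.

*Proof of (b).* First let $T=5n$. Use $C_0=\{1\}$ and

$$C_j=\{5j-3,\dots,\min(5j+1,T)\},\qquad I_j=\{5j-4,\dots,5j\},$$

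with $t_1=5n$, $\mu_n=1$, and $\mu_{j-1}=-4\mu_j$. Schedule the battery as before.

The generator has range $[0,5]$ and both ramp limits equal to 1. On $I_j$ it descends from 4.5 to 0.5 if $\mu_j<0$ and ascends from 0.5 to 4.5 otherwise. Its initial output equals its scheduled output in period 1. Formula (5), with the sum restricted to $I_j\cap C_j$, proves optimality.

Consecutive intervals meet at equal outputs, so each can be shifted by up to $\frac12$. The shifts $z_1=\varrho$ and $z_{j+1}=-4z_j$ again cancel on each $C_j$ with $j\ge1$. This gives (6) with $|\lambda_1|=4^n$.

For other $T$, append periods with $\lambda_t=0$. In them the battery is idle and the generator holds its last unshifted output. ∎

### C. Lossy Storage

Value functions of mixed-integer programs can be discontinuous in general [11]. Proposition 1 shows that the binary variables of $\mathcal P_3$ never cause this when storage is lossless. Any loss changes the answer.

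**Proposition 3.** For every $0<\eta<1$, there is a six-period system with two generators and one battery of efficiency $\eta$, and a load $D$, with the following properties. Every load sufficiently close to $D$ is feasible, and

$$V(D)\le15,\qquad V(D+\varrho e_6)>27\quad\text{for all sufficiently small }\varrho>0.$$

Consequently, $\kappa=\chi=\infty$.

*Proof.* There is no exchange, and the devices are as follows.

- Generator 1 is cost-free. It has range $[0,24]$, both ramp limits 8, and initial output 0.
- Generator 2 costs 1 per unit. It has range $[0,24]$, $R^{\rm up}=1$, $R^{\rm down}=24$, and initial output 24.
- The battery is cost-free. It has capacity 40 and power limits $2B$, where $B=(41-\eta)/(2\eta)>20$.

Define $D=\bar p_1+\bar p_2+\bar b$, where

$$\bar p_1=(0,0,6,14,22,24),\quad \bar p_2=(1,2,3,4,5,6),\quad \bar b=(-B,0,0,-B,20,20).$$

*A cheap dispatch for $D$.* Take $p_1=(0,0,8,16,24,24)$ and $p_{2,t}=t-1$. The battery supplies the remainder, and its levels are

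$$\eta(B-1),\quad\eta(B-1)-1,\quad\eta B-1,\quad40,\quad21,\quad0.$$

These are feasible because $20<\eta B<20.5$. The cost is 15.

*Feasibility near $D$.* Put $\epsilon=(1-\eta)/(3\eta+2)$, and take $p_1=(0,0,2,10,18,24)$ and $p_{2,t}=t+2+\epsilon$. The first three battery levels lie in $[18,26]$, and the last three are $40-\epsilon$, $18$, and $\epsilon$. All battery limits hold strictly, so the battery can absorb any sufficiently small change of load.

*Every dispatch for $D+\varrho e_6$ is expensive.* Let $\sigma=p_1+p_2-\bar p_1-\bar p_2$, so that $b=\bar b+\varrho e_6-\sigma$. The generator limits imply

$$\sigma_1,\sigma_2\ge\sigma_6,\qquad\sigma_3\ge\sigma_4\ge\sigma_5,\qquad\sigma_3-\sigma_2\le2.\tag{7}$$

Since $b_5+b_6\le E_4-E_6\le40$, we have $\sigma_5+\sigma_6\ge\varrho$. By (7), both $\sigma_1+\sigma_4$ and $\sigma_2+\sigma_3$ are positive.

The battery charges in periods 1 and 4, because $\sigma_1\ge-1$ and $\sigma_4\ge-18$. Writing $u^-=\max(-u,0)$, we obtain

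$$40\ge E_4=41-\eta+\eta\sum_{t=1}^4\sigma_t-(1-\eta)(\sigma_2^-+\sigma_3^-).$$

Hence $\sigma_2^-+\sigma_3^->1$. At most one of $\sigma_2,\sigma_3$ is negative, so one of them is below $-1$.

If $\sigma_2<-1$, then $\sigma_3>1$, which contradicts (7). Thus $\sigma_5\le\sigma_3<-1$, and so $\sigma_6>1$. As $p_{1,6}\le24$, this forces $p_{2,6}>7$. The ramp limit then gives $p_{2,t}>t+1$ for all $t$, and the cost exceeds 27.

A finite $\kappa$ or $\chi$ would make $V$ continuous on feasible loads, so both are infinite. ∎

### D. Lossy Storage with Fixed Modes

The jump comes from a switch between charging and discharging. A natural response is to prescribe in advance, for each period, whether $b_t\ge0$ or $b_t\le0$. The constraints are then linear, and we define $\kappa$ and $\chi$ for this restricted problem. Their growth depends on the arithmetic nature of the efficiency.

**Proposition 4.** Consider systems with any number of generators and one battery with efficiency $\eta$ and prescribed modes.

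(a) If $\eta$ is algebraic, there is a constant $C_\eta$ such that $\kappa,\chi\le C_\eta^{\,T}$ for all such systems and all $T$.

(b) If $\eta$ is transcendental, then for every sufficiently large $T$ some such system with at most $T$ generators has $\kappa,\chi\ge T^{T/8}$.

The proof is in the Appendix. Since transcendental numbers are dense, no bound $C^T$ holds uniformly over any interval of efficiencies.

### E. A Countermeasure

The lossless constructions need exchange limits in both directions. Removing either one eliminates the exponential growth.

**Proposition 5.** Suppose that all batteries are lossless. If export is unlimited in every period, or import is unlimited in every period, then $\kappa,\chi\le4T$.

*Proof.* We treat unlimited export. The other case follows by reversing all signs. Given $x\in\mathcal X(D)$ and $x'\in\mathcal X(D')$, let $y$ minimize

$$F(y)=\|y-x\|_1+4T\|\Sigma y-D'\|_1$$

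subject to (1a)–(1d). It suffices to show that $\Sigma y=D'$, since then $\|y-x\|_1\le F(x)=4T\|D'-D\|_1$.

Exporting a surplus would decrease $F$, so $\Sigma y\le D'$. Suppose the inequality is strict at $t_0$, and put $\delta=x'-y$. Apply Lemma 1 to the powers and energy levels of each battery separately. By the column description in Proposition 1, the terms are positive multiples of moves $e_t-e_r$ or $\pm e_t$.

Draw an arc $t\to r$ for each move $e_t-e_r$, and let $U$ be the set of periods reachable from $t_0$, including $t_0$. No arc leaves $U$, so these moves contribute at most zero to the supply summed over $U$. Yet $\sum_{t\in U}(\Sigma\delta)_t>0$. Hence some $t\in U$ has a battery move $+e_t$, or $\delta P_t>0$, or $\delta p_{g,t}>0$ for some $g$.

The moves along a simple path from $t_0$ to $t$ sum to $e_{t_0}-e_t$. Add $e_t$ from the device just found. If it is a generator, raise it on the maximal interval around $t$ where its change is positive, and export the surplus in the other periods.

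The combined move supplies $e_{t_0}$ and has $\ell_1$ norm at most $2(T-1)+(2T-1)<4T$. Apart from the extra export, it moves every constrained quantity toward its value at $x'$. A small positive multiple is therefore feasible and decreases $F$, a contradiction. ∎

## IV. Numerical Examples

The following values come from the formulas above, not from simulation. Table II shows the system of Proposition 2(a) for $T=7$. The battery gathers a deviation spread over three periods into one period, where another device must offset it. That device is held by its ramp limit, so it carries the tripled deviation through the next three periods.

**Table II. Optimal dispatch under an injection $|\varrho|\le1/18$ in period 1**

| $t$ | $\lambda_t$ | Load | $p_{1,t}$ | $p_{2,t}$ | $E_t$ | $P_t$ |
|---|---|---|---|---|---|---|
| 1 | $9$ | $7.5+\varrho$ | $3.5+\varrho$ | $4$ | $0$ | $0$ |
| 2 | $-3$ | $2$ | $2.5+\varrho$ | $0$ | $0.5+\varrho$ | $0$ |
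| 3 | $-3$ | $1.5$ | $1.5+\varrho$ | $0$ | $0.5+2\varrho$ | $0$ |
| 4 | $-3$ | $0.5$ | $0.5+\varrho$ | $0.5-3\varrho$ | $1$ | $0$ |
| 5 | $1$ | $6$ | $4$ | $1.5-3\varrho$ | $0.5-3\varrho$ | $0$ |
| 6 | $1$ | $6.5$ | $4$ | $2.5-3\varrho$ | $0.5-6\varrho$ | $0$ |
| 7 | $1$ | $8.5$ | $4$ | $3.5-3\varrho$ | $0$ | $0.5+9\varrho$ |

Table III gives the worst-case redispatch factor for a day divided into hours, half hours, and quarter hours.

**Table III. Worst-case $\kappa$ with lossless storage**

| $T$ | One generator | Two or more generators |
|---|---|---|
| 24 | 256 to 1024 | 4374 |
| 48 | $2.6\times10^5$ to $8.0\times10^5$ | 28,697,814 |
| 96 | $2.7\times10^{11}$ to $4.8\times10^{11}$ | $2\cdot3^{31}\approx1.2\times10^{15}$ |

Injections of $10^{-2}$ kW were never flagged in the experiments of [1]. Scale the 24-period system so that each generator has a range of 400 kW and the battery holds 100 kWh. By (6), one such injection of the appropriate sign in the first hour raises the necessary import in the last hour from 50 kW to 93.74 kW.

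## V. Conclusions

The protection that a verification tolerance provides depends on the dispatch problem behind it. For the model of [1], we have shown that: i) with lossless storage, the worst-case redispatch factor is exactly $M(T-1)$; ii) with lossy storage, the worst-case cost distortion does not tend to zero with the tolerance; and iii) with one battery and fixed modes, an exponential bound exists exactly for algebraic efficiencies.

The constructed systems are extremal, and they do not contradict the small distortion measured in [1]. They show that extending that measurement to other systems requires an additional assumption, such as the one in Proposition 5. The lossless cost factor is determined here only up to $T^2$, and the exact growth for transcendental efficiencies remains open.

## Appendix

### A. Preliminaries

**Lemma 1 (Conformal decomposition [12]).** Every vector $v$ in a subspace of $\mathbb R^m$ is a sum of nonzero vectors of minimal support in that subspace, each of which agrees in sign with $v$. That is, each nonzero coordinate of a summand has the same sign as that coordinate of $v$.

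**Lemma 2 (Interval matrices [13, Ch. 19]).** If the ones in each column of a 0/1 matrix are consecutive, every square submatrix has determinant $0$ or $\pm1$.

### B. Proof of Proposition 4(a)

With prescribed modes, (1c) reads $E_t=E_{t-1}-\theta_tb_t$ with fixed $\theta_t\in\{1,\eta\}$. Steps 1 and 2 of Proposition 1 still apply, with $e_t-e_r$ replaced by $\theta_re_t-\theta_te_r$. The coefficient of this column is $\delta b_t/\theta_r$, whose absolute value is at least $|\delta b_t|$.

Each ratio $|z_1/z_0|$ is a ratio of two nonzero minors of order at most $T$. Expand each battery column into its two terms and apply Lemma 2. Each minor then equals $\Phi(\eta)$ for an integer polynomial $\Phi$ of degree at most $T$, whose coefficients have absolute sum at most $2^T$. In particular, $|\Phi(\eta)|\le2^T$.

Liouville's argument gives the lower bound. Let $\eta$ have degree $m$, let $a$ be a positive integer such that $a\eta$ is an algebraic integer, and let $h\ge1$ bound the moduli of the conjugates of $\eta$. The nonzero algebraic integer $a^T\Phi(\eta)$ has norm of modulus at least 1. Therefore

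$$|\Phi(\eta)|\ge a^{-T}(2ah)^{-(m-1)T}.$$

So (2) holds with $K=(2ah)^{mT}$. Since $T^2\le4^T$, we may take $C_\eta=4(2ah)^m$. ∎

### C. Proof of Proposition 4(b)

Fix positive integers $n,d$, and put $J=n+2\cdot3^d$. We construct a system with $T=5J+2$ periods and $\kappa,\chi\ge2^{nd}-1$. Its price certificate carries out a short linear computation, in which generators store the variables and the battery imposes the relations between them.

*1) A small nonzero number.* Put $\xi=-\eta/2$. The $2^{nd}$ numbers $\sum_{i=0}^{d-1}a_i\xi^i$ with $a_i\in\{0,\dots,2^n-1\}$ are distinct, because $\eta$ is transcendental. They lie in an interval of length less than $2^{n+1}$. By Dirichlet's pigeonhole argument, two of them differ by at most $2^{n+1}/(2^{nd}-1)$. Subtracting the binary digits of their coefficients gives $\epsilon_{ij}\in\{-1,0,1\}$ such that

$$\omega:=\sum_{j=1}^n2^{j-1-n}\cdot\frac12\sum_{i=0}^{d-1}\epsilon_{ij}\xi^i\qquad\text{satisfies}\qquad0<\omega\le\frac1{2^{nd}-1}.$$

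*2) A short computation.* We use two relations on ordered triples $(\alpha,\beta,\gamma)$ of variables:

$$\text{type 1: }\ \beta-\alpha=\gamma-\beta,\qquad\qquad\text{type }\eta\text{: }\ \beta-\alpha=\eta(\gamma-\beta).$$

Start with variables $o$ and $\iota$. Both relations are invariant under translation, so we describe all values relative to $o$. One relation can define a new variable as the average of two earlier ones. With $\beta=o$, one relation can define a new variable as $-\gamma$ or $-\eta\gamma$.

The computation precomputes a table, as in Straus's method for addition chains [14].

1. Define $-\iota$ by a type-1 triple $(\alpha,o,\iota)$.
2. Begin with the table $\{o\}$ and repeat the following $d$ times. For each entry $v$, define $-\eta v$ and then its averages with $-\iota$, $o$, and $\iota$. These averages form the next table. The final table contains every $\frac\iota2\sum_{i<d}\epsilon_i\xi^i$ with $\epsilon_i\in\{-1,0,1\}$. This uses $2(3^d-1)$ relations.
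3. Put $h_0=o$. For $j=1,\dots,n$, define $h_j$ as the average of $h_{j-1}$ and the table entry with digits $(\epsilon_{ij})_i$.
4. Define $-h_n$ by a type-1 triple $(\alpha,o,h_n)$.

There are $J$ relations and $J+2$ variables. Every real assignment that satisfies the relations obeys

$$h_n-o=\omega(\iota-o).\tag{8}$$

For the construction, use the assignment with $o=0$ and $\iota=1/\omega$, so that $h_n=1$.

*3) Prices.* Let $H$ exceed three times the largest absolute value of a variable. Form a sequence $\Lambda_0,\dots,\Lambda_T$ as follows. Start with $H$, append $-H,\alpha,\beta,\gamma,H$ for each triple in turn, and finish with $-H,H$. Put $\lambda_t=\Lambda_t-\Lambda_{t-1}$.

Each triple thus occupies a cycle of five periods. Let $t_0$ and $t_1$ be the fourth periods of the first and last cycles. Then $\lambda_{t_0}=1/\omega$ and $\lambda_{t_1}=1$.

*4) Battery.* Its capacity is 10, its discharge limit is 4, and its charge limit is $10/\eta$. Prescribe charging in the first period of every cycle, in the third period of every type-$\eta$ cycle, and in period $T-1$. Prescribe discharging elsewhere.

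Write $u_t=E_{t-1}-E_t$. Use the schedule $u=(-10,4,1,1,4)$ in a type-1 cycle, $(-10,4,-1,3,4)$ in a type-$\eta$ cycle, and $(-10,4)$ in the last two periods.

Number the periods of a cycle from 1 to 5, and put $v=\gamma-\beta$. The relation of that cycle makes the revenue per unit of $u_t$ equal to $v$ in both periods 3 and 4. For any feasible schedule, the revenue of the cycle is therefore

$$\frac{2H}{\eta}(E_1-E_0)+v(E_1-E_5)+(H+\alpha-v)u_2+(H-\gamma-v)u_5.$$

With the same local numbering, the last two periods contribute $\frac{2H}{\eta}(E_1-E_0)+2Hu_2$.

Each $E_5$ is the next $E_0$. In the total revenue, every $E_1$, $u_2$, and $u_5$ thus has a positive coefficient, and every $E_5$ has a negative one. The chosen schedule puts each of them at the corresponding limit, so it is optimal.

Within each cycle, the power schedule can move slightly in both directions along

$$e_3-e_4\quad\text{(type 1)},\qquad\qquad\eta^{-1}e_3-e_4\quad\text{(type }\eta).\tag{9}$$

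*5) Generators.* For each variable $w$, use one generator with $R^{\rm up}=1$, $R^{\rm down}=1/T$, and $p_0=1$. Set $p_t-p_{t-1}$ equal to $1$, $0$, or $-1/T$ according as $\Lambda_{t-1}$ is less than, equal to, or greater than $w$. The last step is $+1$, and the total descent is less than 1. Hence $0<p_t<p_T$ for $t<T$. Choose the output range to be $[0,p_T]$.

For any schedule, summation by parts gives

$$\sum_t\lambda_tp_t=(H-w)(p_T-p_0)+\sum_t(w-\Lambda_{t-1})(p_t-p_{t-1}).$$

The chosen schedule maximizes every term, so it is optimal.

If $w$ occurs at positions $k<l$ of the sequence $\Lambda$, the steps into periods $k+1$ and $l+1$ are zero. The schedule can therefore move slightly in both directions along

$$e_{k+1}+\dots+e_l.\tag{10}$$

*6) Feasibility of the injection.* Let $\lambda'$ be orthogonal to all directions (9) and (10). By (10), its partial sums agree at all occurrences of each variable, so they define an assignment. By (9), that assignment satisfies every relation. Equation (8) then gives $\lambda'_{t_1}=\omega\lambda'_{t_0}$.

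Consequently, $e_{t_0}-\omega^{-1}e_{t_1}$ lies in the span of these directions. For small $\varrho>0$, the generators and the battery can change their supply by $\varrho$ times this vector. Raising the import by $\varrho/\omega$ then meets the load $D+\varrho e_{t_0}$. By (4),

$$\kappa,\chi\ge1/\omega\ge2^{nd}-1.$$

*7) Choice of parameters.* The horizon can be extended by periods with $\lambda_t=0$, constant generation, and an idle battery. For a given large $T$, take $d=\lfloor\log_3(T/\ln T)\rfloor$ and the largest $n$ with $5(n+2\cdot3^d)+2\le T$. Then $n=(1-o(1))T/5$, and

$$2^{nd}=T^{(c-o(1))T},\qquad c=\tfrac15\log_32>\tfrac18.$$

The number of generators is $J+2\le T$. ∎
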